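# Continuous-Time Generation of Stochastic Navier–Stokes Flows: Dimension, Entropy and Velocity at Finite Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomly forced fluid has infinitely many degrees of freedom, while a generative model of it has finitely many. We determine how the object to be learned grows with the required precision $\varepsilon$. The setting is the two-dimensional Navier–Stokes equation forced on finitely many Fourier modes, the benchmark used for PhiBE-Flow. Put $\ell=\log(1/\varepsilon)$. We prove that reproducing a frame takes $\ell^{2+o(1)}$ latent coordinates, that a typical $\varepsilon$-ball has probability $\exp(-\ell^{3+o(1)})$, and that the probability velocity has kinetic energy $\ell^{4+o(1)}$. All three exponents are sharp. They hold at every viscosity, both in stationarity and from any initial frame. We also show that centred increments recover the velocity when the sampling interval is any positive power of $\varepsilon$, and that its gradient part generates the same marginals with bounded energy. The main tool is a lower bound $\exp(-CK\log^2K)$ on $K^2$ eigenvalues of the Malliavin matrix.

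**Keywords:** Generative modeling, Probability flows, Stochastic Navier–Stokes equations, Intrinsic dimension, Malliavin calculus

## 1 Introduction

Generative models are increasingly used to forecast physical fields from recorded frames. A standard test case is two-dimensional turbulence with white-in-time forcing on a few Fourier modes (Chen et al., 2024). The true state is a function, but every model works on a grid or in a latent space. Whether a method remains meaningful as this representation is refined depends on the fine structure of the law of the flow.

PhiBE-Flow (Shang, Liu and Zhu, 2026) learns the probability velocity of a stochastic system from increments and generates trajectories by solving an ODE. Its authors apply it to this benchmark. Their guarantees concern a fixed finite dimension, with constants that depend on the score of a positive density. They also identify the reliance on latent representations as a limitation. This leads to the question studied here: at a given precision, how large must the latent space be, how large is the velocity, and how often must the flow be observed to recover it?

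The answer is not evident from the equation. Four scalar Brownian motions can drive the whole system, and viscosity contracts all but finitely many directions. One might therefore expect the small scales to be nearly determined by a few coordinates. We prove that they are not. Up to an error much smaller than $\varepsilon$, a frame contains a Gaussian component much larger than $\varepsilon$ in $\ell^{2-o(1)}$ dimensions. Spatial analyticity allows at most $O(\ell^2)$.

The contributions are the following.

- We find the sharp exponents for the latent dimension and the small-ball probabilities of the law. In particular, no stable nonlinear decoder improves on the exponent of Fourier truncation.
- We find the sharp exponent for the energy of the probability velocity, through an exact identity relating it to the error of optimal denoising.
- We prove resolution-independent guarantees for recovering the velocity from discrete observations and for generating the marginals with bounded energy.

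## 2 Related Work

### 2.1 Probability Flows in Function Space

The probability velocity is the current velocity of Nelson (1967), who obtained it from centred increments. It underlies the probability-flow ODE of Song et al. (2021). Na et al. (2025) extend that ODE to diffusion models on function spaces, and Mirafzali, Proske and Marinescu (2026) construct logarithmic derivatives of SPDE laws along admissible directions. That only the gradient part of a velocity affects the marginals is classical (Ambrosio, Gigli and Savaré, 2008), and is used by Neklyudov et al. (2023) and Khelifa, Turner and Venkataramanan (2026). These works do not give the size of the velocity of a degenerately forced fluid.

### 2.2 Degenerately Forced Fluids

E and Mattingly (2001) and Agrachev and Sarychev (2005) showed how the nonlinearity carries low-mode forcing to all modes. Mattingly and Pardoux (2006) proved that every finite-dimensional projection has a smooth density, and Hairer and Mattingly (2006) proved unique ergodicity. These are the closest earlier results. They imply that the law is infinite-dimensional. Their Malliavin estimates fix the number of modes and do not track the dependence on it, so they give no rate. Our upper bounds on dimension and entropy come from spatial analyticity (Foias and Temam, 1989; Mattingly, 2002). To our knowledge, lower bounds with the same exponents are new.

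### 2.3 Fisher Information and Hypoellipticity

In finite dimensions, the stationary Fisher information along the noise equals the rate of volume contraction (Bedrossian, Blumenthal and Punshon-Smith, 2022). For a viscous PDE that rate is infinite. Our identity is a finite-precision counterpart, based on the standard device of drawing two samples from one posterior. We also borrow the anti-concentration inequality of Carbery and Wright (2001), the net argument for smallest singular values from random matrix theory, and the iterated-integral method of Kusuoka and Stroock (1985). The step that controls the dependence on frequency is the approximation of Lie brackets along balanced trees in Appendix A.3.

## 3 Method

### 3.1 Problem Setting

Let $H$ be the space of real mean-zero $L^2$ functions on $(\mathbb R/2\pi\mathbb Z)^2$, with normalized measure. Write $x\cdot y$ for its inner product and $e_k$ for the complex Fourier basis. Put $\|x\|_s^2=\sum_k|k|^{2s}|x_k|^2$ and $\|x\|=\|x\|_0$. Let $\Pi_n$ be the projection onto the space $H_n$ of modes $|k|\le n$.

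The vorticity solves
$$
dX_t=F(X_t)\,dt+Q\,dW_t,\qquad F(x)=-Ax+B(x,x).\tag{1}
$$
Here $A=-\nu\Delta+\alpha$ with $\nu>0$ and $\alpha\ge0$, the Brownian motion $W$ takes values in $\mathbb R^m$, and
$$
B(x,y)=-\tfrac12\nabla\cdot(y\,\mathcal Kx+x\,\mathcal Ky),\qquad \mathcal K=\nabla^\perp(-\Delta)^{-1}.
$$

**Assumption 1.** The map $Q:\mathbb R^m\to H$ is injective, and its range consists of all real functions with modes in a finite set $\mathcal S=-\mathcal S$. This set generates $\mathbb Z^2$ and contains two vectors of different lengths. The initial state is independent of $W$, and $\mathbb Ee^{\eta\|X_0\|^2}<\infty$ for some $\eta>0$.

The condition on $\mathcal S$ is that of Hairer and Mattingly (2006). It holds for $\mathcal S=\{\pm(1,0),\pm(1,1)\}$. Deterministic initial states and the stationary law are both allowed.

Assumption 1 is in force throughout. We fix $0<t_0<T$ and write $\mu_t$ for the law of $X_t$. Constants $c,C>0$ may depend on $\nu,\alpha,Q,\mu_0,t_0,T$. They do not depend on the precision, the resolution, the sampling interval or $t\in[t_0,T]$.

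### 3.2 Probability Flow at Finite Precision

Take $n$ large enough that $H_n$ contains the forced modes. We model observations at resolution $n$ and precision $\varepsilon$ by
$$
Y_t=\Pi_nX_t+\varepsilon Z,
$$
where $Z$ is an independent standard Gaussian vector in $H_n$, drawn once per trajectory. The increments of $Y$ are those of $\Pi_nX$. By Itô's formula, the density $\rho_t$ of $Y_t$ satisfies $\partial_t\rho+\nabla\cdot(\rho v)=0$, where
$$
v(y,t)=\mathbb E[\Pi_nF(X_t)\mid Y_t=y]-\tfrac12QQ^\top\nabla\log\rho_t(y).\tag{2}
$$

### 3.3 Objectives

As the sampling interval tends to zero, the PhiBE-Flow population objective becomes
$$
\mathcal J_\varepsilon(u)=\int_{t_0}^T\mathbb E\big[\|u(Y_t,t)\|^2-2u(Y_t,t)\cdot F(X_t)-QQ^\top\!:\nabla u(Y_t,t)\big]dt.
$$
Let $\mathcal E(\varepsilon,n)=-\inf_u\mathcal J_\varepsilon(u)$, over smooth $H_n$-valued fields that are bounded with all their derivatives. This also makes sense for $\varepsilon=0$. For $\varepsilon>0$, integration by parts shows that $v$ is the minimizer in $L^2(\rho_t\,dt)$, and
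$$
\mathcal E(\varepsilon,n)=\int_{t_0}^T\mathbb E\|v(Y_t,t)\|^2dt.
$$

We also study two related targets. Least-squares regression on centred increments, with sampling interval $h$, has the minimizer
$$
\bar v_h(y,t)=\mathbb E\Big[\frac{Y_{t+h}-Y_{t-h}}{2h}\,\Big|\,Y_t=y\Big].
$$
Restricting $\mathcal J_\varepsilon$ to gradient fields gives $v^\nabla(\cdot,t)$, the projection of $v(\cdot,t)$ onto the closure of $\{\nabla\psi:\psi\in C_c^\infty(H_n)\}$ in $L^2(\rho_t)$.

## 4 Theoretical Guarantees

We first describe the law of a single frame, then the velocity, and finally its recovery and use. Statements involving $\ell=\log(1/\varepsilon)$ hold for all sufficiently small $\varepsilon$.

### 4.1 Dimension and Entropy

Consider the Galerkin system $dx_s=\Pi_NF(x_s)\,ds+Q\,dW_s$ in $H_N$ on $[0,\tau]$, where $\tau=N^{-6}$. Its Jacobian is $J_s=\partial x_s/\partial x_0$, and its Malliavin matrix is
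$$
M=J_\tau\Big(\int_0^\tau J_s^{-1}QQ^\top J_s^{-\top}ds\Big)J_\tau^\top .
$$

**Lemma 1 (Malliavin eigenvalues).** Let $K$ be a sufficiently large integer, $N\ge K^2$ and $\|x_0\|\le N$. With probability at least $1-e^{-N}$, at least $K^2$ eigenvalues of $M$ exceed $\exp(-CK\log^2N)$.

For the full equation, this has the following consequence.

**Theorem 1 (Gaussian component).** There is an integer $D\ge c\,\ell^2/\log^4\ell$ with the following property. For each $t\in[t_0,T]$, an extension of the probability space carries a $\sigma$-field $\mathcal G$ and random vectors $U,G\in H$ such that:

1. $U$ is $\mathcal G$-measurable.
2. Given $\mathcal G$, the vector $G$ is centred Gaussian on a $D$-dimensional subspace, with variance at least $\varepsilon^{3/2}$ in every unit direction of that subspace.
3. $\mathbb P(\|X_t-U-G\|>\varepsilon^{5/4})\le e^{-c\ell^4}$.

Let $\mathbb B(y,\varepsilon)$ denote the closed ball in $H$. Fix $a\ge1$ and $\delta\in(0,1)$. Define the *latent dimension* $d_t(\varepsilon)$ as the least $d$ for which some decoder $g:[-1,1]^d\to H$, with Lipschitz constant at most $\varepsilon^{-a}$ for the maximum norm, satisfies
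$$
\mathbb P\big(\operatorname{dist}(X_t,\operatorname{range}g)\le\varepsilon\big)\ge\delta .
$$
The encoder is unrestricted.

**Theorem 2 (Entropy and latent dimension).** For $t\in[t_0,T]$,
$$
\sup_{y\in H}\mu_t(\mathbb B(y,\varepsilon))\le\exp\Big(-\frac{c\,\ell^3}{\log^4\ell}\Big).\tag{3}
$$
For $\mu_t$-almost every $y$, there is $C_y$ such that $\mu_t(\mathbb B(y,\varepsilon))\ge\exp(-C_y\ell^3)$ for all small $\varepsilon$. Moreover, with constants also depending on $a$ and $\delta$,
$$
\frac{c\,\ell^2}{\log^4\ell}\le d_t(\varepsilon)\le C\ell^2 .
$$

The proofs are in Appendices A.3 and A.4. The upper bound on $d_t(\varepsilon)$ is attained by Fourier truncation.

### 4.2 Size of the Probability Velocity

**Theorem 3 (Kinetic energy).** There is $C_0$ such that, uniformly over $n\ge C_0\ell^2$,
$$
\frac{c\,\ell^4}{\log^8\ell}\le\mathcal E(\varepsilon,n)\le C\ell^4 .
$$
Without added noise, $\mathcal E(0,n)\ge c\,n^2/\log^8n$ for large $n$.

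The proof is in Appendix A.5.

**Remark.** The drift term in (2) stays bounded in $L^2$, so all the growth occurs in the $m$ forced directions. Gaussian smoothing alone gives only the upper bound $O(\varepsilon^{-2})$.

### 4.3 Population Approximation

**Theorem 4 (Sampling interval).** For every integer $p\ge1$, all $\varepsilon>0$, all $n$ as in Section 3.2, and $h\le\min(1,t_0/2)^3$,
$$
\sup_{t\in[t_0,T]}\|\bar v_h-v\|_{L^2(\rho_t)}\le C_p\big(h^{1/2}+h^p/\varepsilon\big).
$$
Conversely, in the setting of Theorem 3, the bound $\int_{t_0}^T\|\bar v_h-v\|^2_{L^2(\rho_t)}dt\le\mathcal E(\varepsilon,n)/4$ requires $h\le C\ell^{-4}\log^8\ell$.

The proof is in Appendix A.6. Thus $h=\varepsilon^\kappa$ suffices for any fixed $\kappa>0$, at every resolution, but no fixed $h$ suffices.

### 4.4 Generation with Bounded Energy

**Theorem 5 (Gradient velocity).** For all $\varepsilon>0$ and all $n$ as in Section 3.2,
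$$
\sup_{t\in[t_0,T]}\|v^\nabla\|_{L^2(\rho_t)}\le C .
$$
For almost every initial point, $\dot y=v^\nabla(y,t)$ has a unique solution on $[t_0,T]$, and this flow carries $\rho_{t_0}$ to $\rho_t$. In the setting of Theorem 3, the generated law satisfies $W_2(\rho_t,\mu_t)\le Cn\varepsilon$.

The proof is in Appendix A.7. Hence the growing part of the velocity is a circulation that leaves the marginals unchanged.

## 5 Conclusion

For finitely forced Navier–Stokes flow, latent dimension, entropy and velocity energy grow with exponents $2$, $3$ and $4$ in $\log(1/\varepsilon)$. The full velocity can be recovered from centred increments, but only with a sampling interval that shrinks with the precision. If only the marginals are needed, restricting the objective to gradient fields removes the growth in energy.

**Limitations and Future Work.** The bounds in Theorems 2 and 3 differ by powers of $\log\log(1/\varepsilon)$, and we do not track the dependence on viscosity. The necessary and sufficient sampling intervals in Theorem 4 do not match. That theorem concerns centred regression, not the one-sided PhiBE-Flow objective at a positive time step. All results are at the population level, and we give no finite-sample bounds or experiments.

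## Appendix A. Assumptions and Proofs

### A.1 Standard Estimates

Let $q_1,\dots,q_m$ be the columns of $Q$. We extend $B$ and $x\cdot y$ bilinearly to complex functions. Then
$$
B(e_j,e_{j'})=\gamma(j,j')e_{j+j'},\qquad \gamma(j,j')=\tfrac12(j^\perp\!\cdot j')\big(|j|^{-2}-|j'|^{-2}\big).
$$
The embeddings $H^{1/2}\subset L^4$ and $H^2\subset L^\infty$ give
$$
\|B(x,y)\|_{-3/2}\le C\|x\|\|y\|,\qquad \|B(x,y)\|_{-1}\le C\|x\|_1\|y\|.\tag{4}
$$
The first estimate also holds with a weight $e^{r|\nabla|}$, $r\ge0$, in all three norms. To see this, replace Fourier coefficients by their moduli and use $|j+j'|\le|j|+|j'|$. For real fields, incompressibility gives
$$
|B(x,y)\cdot y|\le C\|x\|_1\|y\|^{3/2}\|y\|_1^{1/2}\le\tfrac\nu4\|y\|_1^2+C\|x\|_1^{4/3}\|y\|^2.\tag{5}
$$

We use two standard facts from Hairer and Mattingly (2006, Section 4), whose proofs are unaffected by the damping $\alpha\ge0$. First, for small $\eta>0$,
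$$
\mathbb E\exp\Big(\eta\sup_{t\le T+1}\|X_t\|^2+\eta\int_0^{T+1}\|X_t\|_1^2dt\Big)<\infty.\tag{6}
$$
Second, $X_t$ is Malliavin differentiable with derivative $J_{s,t}Q$ at time $s\le t$, where $J_{s,t}$ is the linearized flow of (1). By (5) and (6), $\sup_{s\le t\le T+1}\|J_{s,t}\|$ has all moments.

**Lemma 2 (Analyticity).** There is an integer random variable $R\ge1$ with $\mathbb P(R>r)\le Ce^{-cr^2}$ such that
$$
\|e^{cR^{-2}|\nabla|}X_t\|\le CR\qquad\text{for all }t\in[t_0/2,T+1].
$$

*Proof.* Let $R=1+\lceil\sup_{t\le T+1}(\|X_t\|+|W_t|)\rceil$. Write the mild equation from time $t-s_*$, with $s_*\le\min(1,t_0/2)$, and use the norm $\sup_{s\le s_*}\|e^{\sqrt s|\nabla|}x_s\|$. The initial term has norm at most $CR$. So does the noise term, by integration by parts on the finitely many forced modes.

We have $\sqrt s\le\sqrt{s-u}+\sqrt u$ and $|k|^{3/2}e^{\sqrt u|k|-\nu u|k|^2}\le Cu^{-3/4}$. With (4), these bound the norm of the bilinear term by $Cs_*^{1/4}$. The contraction principle therefore gives a solution of norm at most $CR$ for $s_*=cR^{-4}$. The unweighted estimate gives uniqueness among continuous $H$-valued solutions, so this solution is $X$. ∎

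In particular, every Sobolev norm of $X$ has a supremum over $[t_0/2,T+1]$ with all moments. Splitting at $R=n^{1/4}$ also gives
$$
\mathbb E\|(1-\Pi_n)X_t\|^4\le Ce^{-c\sqrt n}.\tag{7}
$$
We fix $C_0$ so that the right side is at most $\varepsilon^8$ when $n\ge C_0\ell^2$.

### A.2 Reaching High Frequencies in Few Generations

Put $\mathcal S_0=\mathcal S$ and
$$
\mathcal S_{i+1}=\mathcal S_i\cup\{j+j':j,j'\in\mathcal S_i,\ \gamma(j,j')\ne0\}.
$$

**Lemma 3.** For each $K\ge1$ there is $L$ with $2^L\le CK$ such that $\mathcal S_L$ contains every $k\in\mathbb Z^2$ with $0<|k|\le2K$.

*Proof.* Under Assumption 1, the union of the $\mathcal S_i$ is $\mathbb Z^2\setminus\{0\}$ (Hairer and Mattingly, 2006, Proposition 4.4). Choose $i_0$ so that $\mathcal S_{i_0}$ contains all $k$ with $0<|k|\le7$.

For $k\ne0$, the conditions $j^\perp\!\cdot k=0$ and $|j|=|k-j|$ define two lines. They cannot cover the $3\times3$ block of lattice points centred nearest to $k/2$. Hence $k=j+j'$ with $\gamma(j,j')\ne0$ and $|j|,|j'|\le|k|/2+3$. By induction, $\mathcal S_{i_0+i}$ contains all $k$ with $0<|k|\le6+2^i$. ∎

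### A.3 Proof of the Malliavin Eigenvalue Bound

Throughout this subsection, $K$ is large and $N\ge K^2$. Write $F_N$ for the restriction of $\Pi_NF$ to $H_N$, and let $\phi_s=J_s^{-\top}\phi_0$. The pair $z=(x,\phi)$ solves
$$
dz=\mathbf F(z)\,ds+(Q\,dW,0),\qquad \mathbf F(x,\phi)=\big(F_N(x),-DF_N(x)^\top\phi\big).
$$
By (4), both $\mathbf F$ and $D\mathbf F$ are bounded by $N^4$ on the complex set $\{\|x\|\le4N,\ \|\phi\|\le4\}$.

For a driving path $w$ starting at zero, let $\|w\|_*=\sup_s\|Qw_s\|$ over the time interval in use. Consider complex data with $\|x_0\|\le3N$, $\|\phi_0\|\le3$ and $\|w\|_*\le1$. By Picard iteration, the solution stays in the above set up to time $\tau=N^{-6}$. It depends holomorphically on $(z_0,w)$ and satisfies
$$
\|z_s-z_0-(Qw_s,0)\|\le N^4s.\tag{8}
$$

**Lemma 4 (Detection of one covector).** Let $z_0$ be real, with $\|x_0\|\le2N$ and $\|\phi_0\|\le2$. Suppose that $|\phi_0\cdot e_k|\ge1/N$ for some $k$ with $K/2<|k|\le K$. Then
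$$
\mathbb P\Big(\sup_{s\le N^{-9}}|Q^\top\phi_s|\ge e^{-CK\log^2N}\Big)\ge\tfrac12 .
$$

*Proof.* Take $L$ from Lemma 3 and put $\theta=N^{-30L-60}$. Every vector in $\mathcal S_L$ has length at most $C2^L\le N$. Also $3^{L+1}\le CK^{\log_23}<N$.

For a holomorphic function $\Phi$, let $|\Phi|_r$ be its supremum norm on the complex ball of radius $r$ about $z_0$. Say that an operator $\mathsf T$ has *size* $(a,b)$ if
$$
|\mathsf T\Phi|_{r-b/N}\le a|\Phi|_r\qquad\text{whenever }b/N<r\le1 .
$$
Under composition, the first entries multiply and the second entries add. Let $\partial_j$ be differentiation along $(e_j,0)$, and let $\mathsf F=\mathbf F\cdot\nabla$. By Cauchy's estimate, both have size $(N^5,1)$.

*Step 1: approximating $\mathsf F$ and the forced derivatives.* Let
$$
E=\Big\{\sup_{s\le\theta}\|QW_s\|\le\sqrt\theta\Big\},\qquad \xi=W_\theta/\sqrt\theta .
$$
Neither $\mathbb P(E)>0$ nor the law of $\xi$ given $E$ depends on $\theta$. That law has a density and bounded support, so the monomials of degree at most two are linearly independent under it. Let $g_0,g_1,\dots,g_m$ be the members of the dual basis corresponding to $1,\xi_1,\dots,\xi_m$. Define
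$$
\mathsf T_i\Phi(z)=\mathbb E_z\big[g_i(\xi)\,\Phi(z_\theta)\mid E\big].
$$
On $E$, equation (8) gives $z_\theta=z+\sqrt\theta(Q\xi,0)+\theta\mathbf F(z)+O(N^4\theta^{3/2})$. Taylor's formula and Cauchy's estimates then give, for $\|z-z_0\|<r-1/N$,
$$
\Phi(z_\theta)=\Big(\Phi+\sqrt\theta\,\partial_{Q\xi}\Phi+\theta\,\mathsf F\Phi+\tfrac\theta2\,\partial_{Q\xi}^2\Phi\Big)(z)+O(N^6\theta^{3/2})\,|\Phi|_r .
$$
Thus $\tilde{\mathsf F}=(\mathsf T_0-\mathrm{Id})/\theta$ approximates $\mathsf F$, and $\mathsf T_i/\sqrt\theta$ approximates $\partial_{q_i}$ for $i\ge1$. Fixed complex combinations of the latter give approximations $\tilde\partial_j$ of $\partial_j$ for $j\in\mathcal S$. All these errors have size $(N^7\sqrt\theta,1)$.

*Step 2: approximating brackets.* The second component of $\mathbf F$ is affine in $x$. Hence
$$
[\partial_j,[\partial_{j'},\mathsf F]]=2\gamma(j,j')\,\partial_{j+j'}
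$$
for modes within the truncation. For each element of $\mathcal S_{i+1}\setminus\mathcal S_i$ with $i<L$, choose a generating pair $j,j'\in\mathcal S_i$ and set
$$
\tilde\partial_{j+j'}=\frac{[\tilde\partial_j,[\tilde\partial_{j'},\tilde{\mathsf F}]]}{2\gamma(j,j')} .
$$
Here $|2\gamma(j,j')|\ge N^{-4}$. The double commutator consists of four triple products, and we replace their factors one at a time. This turns errors of size $(\eta,3^i)$, with $\eta\le1$, into an error of size $(48N^{14}\eta,3^{i+1})$. Therefore $\tilde\partial_j-\partial_j$ has size
$$
(N^{15L+7}\sqrt\theta,\,3^L)=(N^{-23},\,3^L)\qquad\text{for all }j\in\mathcal S_L .
$$

Choose $p\in\mathcal S$ not parallel to $k$, and put $j=k-p$. Then $|p|<|j|\le2K$, so $j\in\mathcal S_L$ and $\gamma(j,p)\ne0$. The function $\Phi(z)=\phi\cdot e_p$ satisfies $|\Phi|_1\le3$ and
$$
\big|[\partial_j,\mathsf F]\Phi(z_0)\big|=|2\gamma(j,p)\,\phi_0\cdot e_k|\ge N^{-5}.
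$$
The error bounds now give
$$
\big|[\tilde\partial_j,\tilde{\mathsf F}]\Phi(z_0)\big|\ge N^{-6}.\tag{9}
$$

*Step 3: a first-moment bound.* An operator constructed in generation $i$ is a linear combination of words in $\mathsf T_0,\dots,\mathsf T_m$ of length at most $2^{i+1}-1$. Let $b_i$ bound the sum of the moduli of its coefficients. We may take $b_0=\theta^{-1}$ and $b_{i+1}=\theta^{-2}b_i^2$, so that $b_i=\theta^{2-3\cdot2^i}$. The operator in (9) thus has words of length at most $2^{L+1}$ and coefficient sum at most $\theta^{-3\cdot2^L}$.

By the Markov property, a word of length $a$ contributes at most $C^a\,\mathbb E[|\Phi(z_{a\theta})|\mathbf 1_{E_1\cap\dots\cap E_a}]$, where the $E_i$ are successive time shifts of $E$. On their intersection, $\|W\|_*\le a\sqrt\theta\le\theta^{1/3}$.

Put $\Lambda=2^{L+2}$, and recall that $e_p$ is a combination of the $q_i$. By (9), there are $i$ and $s\le2^{L+1}\theta\le N^{-9}$ such that $f(W)=\phi_s\cdot q_i$ satisfies
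$$
\mathbb E\big[|f(W)|\mathbf 1_{E_*}\big]\ge\theta^\Lambda,\qquad E_*=\Big\{\sup_{u\le s}\|QW_u\|\le\theta^{1/3}\Big\}.
$$
Doob's inequality gives $\mathbb P(E_*)\ge3/4$.

*Step 4: anti-concentration.* The function $f$ is holomorphic and bounded by $C$ on $\|w\|_*<1$. Its Taylor polynomial $P$ at zero of degree $d=12\Lambda$ therefore satisfies $|f-P|\le\theta^{4\Lambda}$ on $E_*$. Thus $\mathbb E|P|\ge\theta^\Lambda/2$.

Carbery and Wright (2001, Theorem 8) show that a real polynomial of degree at most $d$ in a Gaussian vector satisfies
$$
\mathbb P\big(|P|\le u\,\mathbb E|P|\big)\le Cd\,u^{1/d},
$$
with a universal constant. This extends to $P(W)$ by piecewise linear approximation of $W$. It gives
$$
\mathbb P(|P|\le2\theta^{2\Lambda})\le C\Lambda\theta^{1/12}\le\tfrac14 .
$$
Hence $|f|\ge\theta^{2\Lambda}$ with probability at least $1/2$. Finally, $\Lambda\le CK$ and $\log(1/\theta)\le C\log^2N$. ∎

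*Proof of Lemma 1.* Let $V$ be the real space of modes $K/2<|k|\le K$. Then $K^2\le\dim V\le4K^2$, so a unit vector $\phi_0\in V$ has a Fourier coefficient of modulus at least $1/(2K)$.

As long as $\|QW\|$ has not exceeded $1/4$, we have $\|x_s\|\le2N$ and $\|J_s^{\pm1}-I\|\le2N^{-2}$. The state $z_s$ then satisfies the hypotheses of Lemma 4. Let $\sigma$ be the threshold in that lemma. Applying it on $N^3$ successive intervals gives
$$
\mathbb P\Big(\|W\|_*\le\tfrac14,\ \sup_{s\le\tau}|Q^\top\phi_s|<\sigma\Big)\le2^{-N^3}.
$$
The unit sphere of $V$ has a $c\sigma$-net with at most $(C/\sigma)^{4K^2}\le e^{N^2}$ points. Also $\mathbb P(\|W\|_*>1/4)\le Ce^{-cN^6}$. Thus, with probability at least $1-e^{-N}$, we have $\|W\|_*\le1/4$ and $\sup_s|Q^\top\phi_s|\ge\sigma/2$ for every unit $\phi_0\in V$.

Since $\|\dot\phi_s\|\le N^4$, this implies $\int_0^\tau|Q^\top\phi_s|^2ds\ge c\sigma^3N^{-4}$. The min–max principle on the subspace $J_\tau^{-\top}V$ proves the lemma. ∎

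### A.4 Proofs of the Dimension and Entropy Bounds

*Proof of Theorem 1.* Set
$$
N=\lceil\ell^6\rceil,\qquad K=\lfloor c_0\ell/\log^2\ell\rfloor,\qquad D=K^2,\qquad \tau=N^{-6}.
$$
Choose $c_0$ so small that the eigenvalue bound in Lemma 1 is at least $\varepsilon^{1/6}$. In this proof, $W$ denotes the increments of the noise after time $t-\tau$. Let $\Psi(w)$ be the Galerkin solution at time $\tau$, started at $x_0=\Pi_NX_{t-\tau}$ and driven by $w$.

Suppose that $R\le\ell^2$ and $\|W\|_*\le1/2$. By Lemma 2, $\|X_s\|\le N$ and $\|(1-\Pi_N)X_s\|\le\varepsilon^3$ on $[t-\tau,t]$. By (4), $\Pi_NX$ solves the Galerkin equation with an additional force of norm at most $CN^{5/2}\varepsilon^3$. Grönwall's inequality gives
$$
\|X_t-\Psi(W)\|\le2\varepsilon^3 .\tag{10}
$$

Put $r=\varepsilon^{2/3}$. On an extended space, write $W=\sqrt{1-r^2}\,W'+rW''$, where $W'$ and $W''$ are independent Brownian motions, independent of $x_0$. If $\|x_0\|\le N$, then (8) shows that $\Psi-x_0$ is bounded by $2$ on the complex unit ball of paths. Its first two derivatives are therefore bounded by $C$ on the ball of radius $1/2$. If also $\|W'\|_*,\|W''\|_*\le1/4$, then
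$$
\Psi(W)=\Psi(W')+r\,D\Psi(W')W''+O(\varepsilon^{4/3}).\tag{11}
$$

Given $(x_0,W')$, the middle term is centred Gaussian with covariance $r^2M$, where $M$ is computed along $W'$. On the event of Lemma 1, its $D$ largest eigenvalues are at least $r^2\varepsilon^{1/6}=\varepsilon^{3/2}$.

On that event, let $G$ be the component of this Gaussian along a measurable choice of the corresponding eigenvectors. Let $U$ be $\Psi(W')$ plus the orthogonal component, which is conditionally independent of $G$. If that event fails or $\|x_0\|>N$, let $U=0$ and take any independent Gaussian $G$ of the required form.

With $\mathcal G=\sigma(x_0,W',U)$, the first two assertions hold. The excluded events have total probability at most $Ce^{-c\ell^4}$, so (10) and (11) give the third. ∎

*Proof of Theorem 2.* Condition on $\mathcal G$ and use the principal axes of $G$. A ball of radius $2\varepsilon$ confines each of the $D$ independent coordinates to an interval of length $4\varepsilon$. Thus
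$$
\mu_t(\mathbb B(y,\varepsilon))\le e^{-c\ell^4}+(2\varepsilon^{1/4})^D,
$$
which proves (3).

By Lemma 2, the sets $\mathcal C_r=\{x:\|e^{cr^{-2}|\nabla|}x\|\le Cr\}$ increase to a set of full measure. Each lies within $\varepsilon/4$ of a bounded part of $H_{C_r\ell}$, a space of dimension $O_r(\ell^2)$. Choosing $r$ with $\mu_t(\mathcal C_r)\ge\delta$ and using a linear decoder gives $d_t(\varepsilon)\le C\ell^2$.

It also follows that $\mathcal C_r$ is covered by $e^{C_r'\ell^3}$ sets of diameter at most $\varepsilon$. The points $y\in\mathcal C_r$ with $\mu_t(\mathbb B(y,\varepsilon))\le e^{-2C_r'\ell^3}$ therefore have total mass at most $e^{-C_r'\ell^3}$. The Borel–Cantelli lemma along integer values of $\ell$, with monotonicity in $\varepsilon$, gives the almost-everywhere lower bound.

Finally, the $\varepsilon$-neighbourhood of the range of an admissible decoder is covered by $(3\varepsilon^{-a-1})^d$ balls of radius $2\varepsilon$. By (3),
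$$
\delta\le(3\varepsilon^{-a-1})^d\exp(-c\ell^3/\log^4\ell),
$$
and hence $d\ge c\ell^2/\log^4\ell$. ∎

### A.5 Proof of the Kinetic Energy Bounds

*Proof of Theorem 3.* Put $\mathcal I(t)=\mathbb E|Q^\top\nabla\log\rho_t(Y_t)|^2$. Since $Q$ is injective and $\mathbb E\|F(X_t)\|^2\le C$, it suffices to prove the two-sided bound for $\int_{t_0}^T\mathcal I(t)\,dt$.

*Step 1: an identity for two posterior samples.* Fix $t$ and omit it from the notation. Let $(X',Z',R')$ be a conditionally independent copy of $(X,Z,R)$ given $Y$. Define
$$
\zeta=\frac{\Pi_n(X-X')}{\varepsilon}=Z'-Z,\qquad \mathcal D=\mathbb E[A\zeta\cdot\zeta].
$$
Both $Z$ and $Z'$ are standard Gaussian. Hence each coefficient $\zeta_k$ has bounded moments. So does $\|\zeta\|_{-2}$, uniformly in $n$, because $\sum_k|k|^{-4}<\infty$.

Let $\mathsf H(t)=-\int\rho_t\log\rho_t$. For fixed $\varepsilon$ and $n$, the functions $\rho$, $\rho v$ and $\partial_t\rho$ decay faster than any power of $\|y\|$, since $X$ and $F(X)$ have all moments. Jensen's inequality bounds $|\log\rho|$ by a quadratic function. Also $\nabla\log\rho(Y)=-\mathbb E[Z\mid Y]/\varepsilon$ is square integrable. We may therefore differentiate and integrate by parts to get
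$$
\mathsf H'=-\mathbb E[F(X)\cdot\nabla\log\rho(Y)]+\tfrac12\mathcal I .
$$
Conditional independence, the independence of $X$ and $Z$, and exchangeability give, in turn,
$$
-\mathbb E[F(X)\cdot\nabla\log\rho(Y)]=\frac{\mathbb E[F(X)\cdot Z']}{\varepsilon}=\frac{\mathbb E[F(X)\cdot\zeta]}{\varepsilon}=\frac{\mathbb E[(F(X)-F(X'))\cdot\zeta]}{2\varepsilon}.
$$
Consequently,
$$
\mathcal I=2\mathsf H'+\mathcal D-\varepsilon^{-1}\mathbb E\big[B(X+X',X-X')\cdot\zeta\big].\tag{12}
$$

*Step 2: the nonlinear term.* By (4), the modulus of the last term is at most
$$
C\,\mathbb E\Big[\|X+X'\|_1\big(\|\zeta\|+\varepsilon^{-1}\|(1-\Pi_n)(X-X')\|\big)\|\zeta\|_1\Big].
$$
Use $\|\zeta\|\le\|\zeta\|_1^{2/3}\|\zeta\|_{-2}^{1/3}$, Young's inequality and (7). The expression is then at most
$$
\tfrac12\mathcal D+C\,\mathbb E\big[\|X+X'\|_1^6\|\zeta\|_{-2}^2\big]+C\le\tfrac12\mathcal D+C.
$$
Thus
$$
\tfrac12\mathcal D-C\le\mathcal I-2\mathsf H'\le\tfrac32\mathcal D+C.\tag{13}
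$$

*Step 3: the entropy term.* The difference between $\mathsf H(t)$ and the entropy of $\varepsilon Z$ is the mutual information of $X_t$ and $Y_t$. It is nonnegative. Conditioning on $R$ lowers it by at most the entropy of $R$, which is finite. By Lemma 2 and the Gaussian bound on entropy, it is therefore at most
$$
C+\tfrac12\,\mathbb E\sum_k\log\big(1+CR^2\varepsilon^{-2}e^{-2c|k|/R^2}\big)\le C\,\mathbb E\big[R^4(\ell+\log R)^3\big]\le C\ell^3 .
$$
Hence $|\mathsf H(T)-\mathsf H(t_0)|\le C\ell^3$.

*Step 4: the upper bound on $\mathcal D$.* Put $\bar R=\max(R,R')$. For $C_1$ large, Lemma 2 gives
$$
\sum_{|k|>C_1\bar R^2\ell}|k|^2|\zeta_k|^2\le C\bar R^6 .
$$
Applying Cauchy–Schwarz to each remaining mode,
$$
\mathcal D\le C+C\sum_k|k|^2\,\mathbb P(C_1\bar R^2\ell\ge|k|)^{1/2}\le C+C\sum_k|k|^2e^{-c|k|/\ell}\le C\ell^4 .
$$

*Step 5: the lower bound on $\mathcal D$.* Take $\mathcal G,U,G$ from Theorem 1, constructed independently of $Z$. Put $\tilde X=U+G$ and $\tilde Y=\Pi_n\tilde X+\varepsilon Z$. Given $\mathcal G$ and $\tilde Y$, the vector $\tilde X$ is Gaussian on a $D$-dimensional affine space. Its inverse covariance there is at most $\varepsilon^{-3/2}+\varepsilon^{-2}\le2\varepsilon^{-2}$.

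Among balls of a given radius, a Gaussian measure gives most mass to the one centred at its mean. Thus every estimator $\hat x$ satisfies
$$
\mathbb P\big(\|\tilde X-\hat x(\tilde Y)\|^2\le D\varepsilon^2/4\big)\le\mathbb P(\chi_D^2\le D/2)\longrightarrow0 .
$$
The laws of $(\tilde X,\tilde Y)$ and $(\tilde X,Y)$ differ in total variation by at most $\varepsilon^{1/4}+e^{-c\ell^4}$. Indeed, outside the exceptional event of Theorem 1, they differ by a shift of $Z$ of norm at most $\varepsilon^{1/4}$.

Take $\hat x(Y)=\mathbb E[\Pi_nX\mid Y]$. By Theorem 1 and (7), $\|\Pi_nX-\hat x(Y)\|\ge\varepsilon\sqrt D/3$ with probability at least $1/2$. Therefore
$$
\mathbb E\|\zeta\|^2=2\varepsilon^{-2}\,\mathbb E\|\Pi_nX-\hat x(Y)\|^2\ge D/9 .
$$
Since $\mathbb E|\zeta_k|^2\le4$, the modes $|k|\le c\sqrt D$ contribute at most $D/18$ when $c$ is small. The remaining modes give $\mathcal D\ge cD^2\ge c\ell^4/\log^8\ell$. Integrating (13) and using Steps 3 and 4 proves the two-sided bound.

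For the last assertion, let $\bar u(y,t)=\mathbb Eu(y+\varepsilon Z,t)$. Jensen's inequality gives $\mathcal J_0(\bar u)\le\mathcal J_\varepsilon(u)$, so $\mathcal E(0,n)\ge\mathcal E(\varepsilon,n)$. Now choose $\ell=\sqrt{n/C_0}$. ∎

### A.6 Proof of the Population Approximation

We use the following result of Kusuoka and Stroock (1985, Theorem A.6). Take any finite family of distinct iterated Itô integrals of $(s,W_s)$, including the constant $1$. Its Gram matrix in $L^2([0,1])$ is almost surely invertible, and the inverse has all moments.

*Proof of Theorem 4.* The Sobolev moment bounds give $\mathbb E\|F(X_s)-F(X_t)\|^2\le C|s-t|$. Hence the drift contributes $O(h^{1/2})$ to $\bar v_h-v$. The noise after time $t$ has conditional mean zero.

For the earlier noise, fix $i$ and put $\tilde W_s=W_t-W_{t-s}$ and $\xi(s)=J_{t-s,t}q_i$. For $f\in C_c^\infty(H_n)$, Malliavin and ordinary integration by parts give
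$$
\mathbb E[f(Y_t)\tilde W_h^i]=\int_0^h\mathbb E[\nabla f(Y_t)\cdot\xi(s)]\,ds,
$$
$$
-\mathbb E[f(Y_t)\,\partial_{q_i}\log\rho_t(Y_t)]=\mathbb E[\nabla f(Y_t)\cdot\xi(0)].
$$
By (2), it suffices to prove that, for $s\le h$,
$$
\big|\mathbb E[\nabla f(Y_t)\cdot(\xi(s)-\xi(0))]\big|\le C_p\big(h^{1/2}+h^p/\varepsilon\big)\|f\|_{L^2(\rho_t)}.\tag{14}
$$

Set $\tau=h^{1/3}$. The path $\bar X_u=X_{t-u}+Q\tilde W_u$ has derivative $-F(\bar X_u-Q\tilde W_u)$. Let $V$ be any polynomial map built from $A$, $B$ and the columns of $Q$. Then
$$
\frac d{du}J_{t-u,t}V(\bar X_u)=J_{t-u,t}\big[DF(X_{t-u})V(\bar X_u)-DV(\bar X_u)F(X_{t-u})\big].
$$
The right side equals $\sum_{|\beta|\le2}\tilde W_u^\beta\,J_{t-u,t}V_\beta(\bar X_u)$, for maps $V_\beta$ of the same kind. Starting from $V=q_i$, iterate this identity $3p$ times and apply Itô's product rule. This gives a finite expansion
$$
\xi(u)=q_i+\sum_aI_a(u)V_a+\varrho(u),\qquad \Big\|\sup_{u\le\tau}\|\varrho(u)\|\Big\|_{L^4}\le C_p\tau^{3p}=C_ph^p .
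$$
The $V_a$ are random vectors that do not depend on $u$. The $I_a$ are distinct iterated Itô integrals of $(u,\tilde W_u)$, each scaling as a power of $u$ with exponent at least one. The remainder bound follows from the moments in Appendix A.1.

Let $\hat I$ list the constant $1$ and these integrals, computed for the Brownian motion $\tau^{-1/2}\tilde W_{\tau u}$. Put
$$
\Gamma=\int_0^1\hat I\hat I^\top du,\qquad k(u)=\tau^{-1}\,\hat I(u/\tau)^\top\Gamma^{-1}\big(\hat I(s/\tau)-\hat I(0)\big).
$$
Then $\int_0^\tau k\,du=0$ and $\int_0^\tau kI_a\,du=I_a(s)$. Since $\int_0^\tau|k|\,du$ is bounded in $L^4$,
$$
\xi(s)-\xi(0)=\int_0^\tau k(u)\xi(u)\,du+\varrho_*,\qquad \|\varrho_*\|_{L^2}\le C_ph^p .
$$

Let $\delta(k)$ be the Skorokhod integral of $k$ against $\tilde W^i$. The integral term contributes $\mathbb E[f(Y_t)\delta(k)]$ to (14). The vector $\hat I(s/\tau)-\hat I(0)$ and its Malliavin derivative are $O(s/\tau)$ in every $L^q$, $q<\infty$. The matrix $\Gamma^{-1}$ and its Malliavin derivative have all moments. Brownian scaling and the bound of the Skorokhod integral by the $\mathbb D^{1,2}$ norm (Nualart, 2006, Proposition 1.3.1) now give
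$$
\|\delta(k)\|_{L^2}\le C_p\,\tau^{-1/2}\,\frac s\tau\le C_ph^{1/2}.
$$

The vector $\varrho_*$ is independent of $Z$. Gaussian integration by parts shows that it contributes $\varepsilon^{-1}\mathbb E[f(Y_t)\,Z\cdot\varrho_*]$. This is at most $C_p\varepsilon^{-1}h^p\|f\|_{L^2(\rho_t)}$ in modulus, which proves (14).

For the converse, Jensen's inequality gives $\|\bar v_h\|^2_{L^2(\rho_t)}\le C/h$. The assumed bound therefore implies $\mathcal E(\varepsilon,n)\le C/h$, and Theorem 3 applies. ∎

### A.7 Proof of Generation with Bounded Energy

*Proof of Theorem 5.* We couple different times by the classical device of Brownian scaling. For $\lambda\in[t_0,T]$, let
$$
dX_s^\lambda=\lambda F(X_s^\lambda)\,ds+\sqrt\lambda\,Q\,dW_s,\qquad X_0^\lambda=X_0,\qquad 0\le s\le1 .
$$
Then $X_1^\lambda$ has law $\mu_\lambda$. Put $\beta=(\sqrt\lambda-\sqrt{\lambda'})QW$, $S=X^\lambda+X^{\lambda'}$ and $y=X^\lambda-X^{\lambda'}-\beta$. Then $y_0=0$ and
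$$
\dot y=-\lambda Ay+\lambda B(S,y)+g,\qquad g=-\lambda A\beta+\lambda B(S,\beta)+(\lambda-\lambda')F(X^{\lambda'}).
$$
By (4),
$$
\|g\|_{-1}\le C|\lambda-\lambda'|\big(1+\|X^\lambda\|_1+\|X^{\lambda'}\|_1\big)\big(1+|W|+\|X^{\lambda'}\|\big).
$$
The energy estimate and (5) give
$$
\|y_1\|^2\le C\exp\Big(C\int_0^1\|S\|_1^{4/3}ds\Big)\int_0^1\|g\|_{-1}^2ds .
$$
With (6), we obtain $\mathbb E\|X_1^\lambda-X_1^{\lambda'}\|^2\le C|\lambda-\lambda'|^2$.

For $\psi\in C_c^\infty(H_n)$, Taylor's formula along this coupling yields
$$
\big|\mathbb E[\nabla\psi(Y_t)\cdot v(Y_t,t)]\big|=\Big|\frac d{dt}\mathbb E\psi(Y_t)\Big|\le C\|\nabla\psi\|_{L^2(\rho_t)} .
$$
Hence $\|v^\nabla\|_{L^2(\rho_t)}\le C$.

By its definition, $v^\nabla$ is a gradient and satisfies $\nabla\cdot(\rho v^\nabla)=\nabla\cdot(\rho v)=-\partial_t\rho$. For fixed $\varepsilon$ and $n$, the functions $\rho$, $1/\rho$ and $\partial_t\rho$ are smooth in space, with local bounds uniform in $t$. Interior elliptic estimates therefore make $v^\nabla$ locally bounded and locally Lipschitz, uniformly in $t$.

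For a velocity with these properties that is integrable against $\rho_t\,dt$, Ambrosio, Gigli and Savaré (2008, Proposition 8.1.8) show that almost every characteristic exists on the whole time interval, and that the flow transports the solution of the continuity equation. Uniqueness follows from the local Lipschitz bound.

Finally, (7) gives
$$
W_2(\rho_t,\mu_t)^2\le\varepsilon^2\dim H_n+\mathbb E\|(1-\Pi_n)X_t\|^2\le Cn^2\varepsilon^2 .\qquad∎
$$
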